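# Sublinear outlier detection is community detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—In *outlier detection* we see equally many samples from each of $m$ unknown distributions over $k$ symbols and must name the $b$ that differ from the majority. In *community detection* we must find a hidden vertex set in a random graph. We prove that when the outliers share a distribution and the total number of samples is sublinear in $k$, the two problems are equivalent, under polynomial-time reductions that lose only logarithmic factors. For large alphabets this determines the number of samples needed by any detector and, under planted clique conjectures, by efficient detectors. The two differ by the polynomial factor $\min(b,m/b)^{1/3}$. We also determine, up to logarithmic factors, the sample complexity for arbitrary outliers.**

## I. Introduction

Consider unknown distributions $p_1,\ldots,p_m$ over $k$ symbols. A majority equal a typical distribution $p$, and the other $b$, the outliers, are at $\ell_1$ distance at least $\delta$ from $p$. We receive $n$ samples from each distribution and wish to identify the outliers.

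Acharya, Jafarpour, Orlitsky, and Suresh [1] showed that $n$ can be sublinear in $k$, using a detector that examines the distributions one at a time. This leaves two basic questions. How many samples are really needed? And can we do better by examining the distributions jointly, for example when all outliers have a common cause and hence a common distribution?

We show that the answer depends on the computation allowed. Let
$$n_0\stackrel{\text{def}}{=}\Big(\frac{k^2}{m\delta^4}\Big)^{1/3}.$$
For large alphabets the sample complexities are as follows, up to subpolynomial factors. The last two entries of the last column assume that planted clique is hard.

| Outliers | Any detector | Polynomial-time detector |
|---|---|---|
| arbitrary | $n_0$ | $n_0$ |
| identical, $b<\sqrt m$ | $n_0/b^{1/3}$ | $n_0$ |
| identical, $b\ge\sqrt m$ | $n_0/b^{1/3}$ | $n_0\,(m/b^2)^{1/3}$ |

Identical outliers therefore reveal themselves sooner, but an efficient detector gains essentially nothing until there are $\sqrt m$ of them. For example, let $\delta$ be constant, $m$ just below $\sqrt k$, and $b$ just below $\sqrt m$. Then about $k^{5/12}$ samples determine the outliers, while finding them efficiently takes about $k^{1/2}$.

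The results on identical outliers follow from our main theorem, an equivalence with community detection. In one direction, symbols seen exactly twice become the edges of a random graph. The harder direction starts with a graph and, without knowing its hidden set, produces samples whose outliers are exactly that set.

## II. Related work

### A. Universal outlier detection

[2] studied error exponents over a fixed alphabet, for both identical and distinct outliers. For large alphabets, [1] proved bounds of
$$\tilde{\mathcal O}\Big(\frac{k^{2/3}b^{1/3}}{\delta^2m^{1/3}}+\frac{\sqrt k}{\delta^2}\Big)\quad\text{and}\quad\Omega\Big(\Big(\frac{k}{m\delta^2}\Big)^{2/3}+\frac{\sqrt k}{\delta^2}\Big).$$
Later results on closeness testing with unequal sample sizes [3, 4] improve the first terms to $b^{1/3}n_0$ and $n_0$. We remove the remaining factor $b^{1/3}$ by applying the flattening technique of [4] to the pooled samples.

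The closest recent work is [5, 6], which clusters distributions into two groups when the algorithm may choose how often to sample each one. For allocations fixed in advance and large $k$, [6] showed that the optimal total is $\tilde\Theta(mn_0/b^{1/3})$. Their lower bound also applies in our setting. We show that equal allocation attains this total and that, under planted clique conjectures, it cannot in general do so efficiently.

### B. Community detection

The exhaustive and spectral thresholds for finding a hidden community are well known [7, 8]. Hardness results based on planted clique were developed in [9–12]. Our algorithms for graphs, and our passage from planted clique to a Poisson graph, adapt these methods. The new ingredient is the equivalence between graphs and samples.

Related connections appear in [13], between low-rank count matrices and block models, and in [14], which converts graphs into Gaussian samples for sparse PCA. Planted clique was used in [15] for testing limited independence over an exponentially large domain. We know of no earlier computational barrier for deciding which of several unstructured discrete distributions are equal.

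## III. Notation and mathematical model

Throughout, $1\le b<m/2$ and $\delta\le1/300$. The upper bounds extend to larger $\delta$ by monotonicity. Let
$$L=\lceil C_0\log(km)\rceil,\qquad\Lambda=L^4,$$
where $C_0$ is a large absolute constant. The constants $c,C$ do not depend on $C_0$, and $\tilde{\mathcal O},\tilde\Omega$ hide powers of $L$. A probability or total variation distance is *negligible* if increasing $C_0$ makes it uniformly as small as we wish. We fix $C_0$ so that the negligible terms in each proof total at most $1/100$.

We write $\mathbf 1_U$ for the indicator vector of $U\subseteq[m]$, $\mathbf 1$ for the all-ones vector, and $\mathrm{poi}(\lambda)$ for a Poisson variable with mean $\lambda$. As usual, algorithms may use real arithmetic and sample standard distributions.

**Outlier detection:** Let $\mathcal P$ contain the collections $(p_1,\ldots,p_m)$ over $[k]$ with an outlier set $S$, $|S|\le b$, such that $p_i=p$ for $i\notin S$ and $\|p_i-p\|_1\ge\delta$ for $i\in S$. This is the class of [1]. Let $\mathcal Q\subset\mathcal P$ contain the collections with exactly $b$ outliers, all equal to one unknown $q$. A *detector* for a class knows $m,k,b,\delta$, sees $n$ samples from each distribution, and outputs $S$ with probability $\ge2/3$ for every collection in the class.

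**Community detection:** Let $S\subset[m]$ have size $b$, and let $r_0,r_1,r_2\ge0$ be *rates*. A *block matrix* is an $m\times m$ matrix $A$ with independent entries $A_{ij}\sim\mathrm{poi}(R_{ij})$, where $R_{ij}=r_{\mathbf 1_S(i)+\mathbf 1_S(j)}$. This is the two-community Poisson block model, with $A_{ij}$ edges from $i$ to $j$. Its *contrast* is $\theta=r_0-2r_1+r_2$. For $\theta>0$,
$$R_{ij}=r_0-\theta\rho^2+\theta u_iu_j,\quad\text{where }u=\mathbf 1_S-\rho\mathbf 1,\quad\rho=\frac{r_0-r_1}{\theta}.\tag{1}$$
Let $\mathcal B(n)$ be the family of block matrices with all rates at most $\mu_n$ and contrast $\theta_n$, where
$$\mu_n=\frac nm,\qquad\theta_n=\frac{n^2\delta^2}{k},\qquad\text{so that}\quad\frac{\theta_n^2}{\mu_n}=\Big(\frac n{n_0}\Big)^3.\tag{2}$$
A *solver* for $\mathcal B(n)$ is given $b$, the rates, and $A$. It must output $S$ with probability $\ge2/3$ for every member of the family.

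**Planted clique:** Plant a clique on $\kappa$ uniformly chosen vertices of the random graph $G(V,1/2)$. The *planted clique conjecture* states that for every $\zeta>0$, no randomized polynomial-time algorithm finds the clique with probability $\ge1/2$ along a sequence with $V\to\infty$ and $V^\zeta\le\kappa\le V^{1/2-\zeta}$. The *partite* conjecture [12] is the same statement when the vertices form $\kappa$ known equal parts and the clique has one uniformly chosen vertex in each. Both follow from the usual decision versions.

## IV. Results

### A. Equivalence

*Theorem 1:* Let $\Lambda mn\le k$ and $n\ge n_0/b^{1/3}$.

(a) A solver for $\mathcal B(n)$ yields a detector for $\mathcal Q$ with $\Lambda n$ samples.

(b) A detector for $\mathcal Q$ with $n$ samples yields a solver for $\mathcal B(\Lambda n)$.

Each reduction uses the given algorithm as a black box and runs in time $\mathrm{poly}(k)$.

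The theorem is unconditional and transfers algorithms and lower bounds at every running time. By Corollary 4, its second condition excludes, up to logarithmic factors, only sample sizes at which detection is impossible.

### B. Upper bounds

For arbitrary outliers, their number does not matter.

*Theorem 2:* For all $k$ and all $b<m/2$, there is a polynomial-time detector for $\mathcal P$ with $\tilde{\mathcal O}(n_0+\sqrt k/\delta^2)$ samples.

For identical outliers, time can be traded for samples.

*Corollary 3:* Let $k\ge m^2/\delta^4$. For each $1\le t\le b$, there is a detector for $\mathcal Q$ with $\tilde{\mathcal O}(n_0/t^{1/3})$ samples and running time $m^t\,\mathrm{poly}(k)$. There is also a polynomial-time detector with $\tilde{\mathcal O}(n_{\rm c})$ samples, where
$$n_{\rm c}\stackrel{\text{def}}{=}n_0\min(1,m/b^2)^{1/3}.$$

### C. Lower bounds

Theorem 2, and Corollary 3 with $t=b$, are optimal up to logarithmic factors. These lower bounds can also be obtained from [1, 4, 6], but our reduction gives them in a few lines.

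*Corollary 4:* Every detector for $\mathcal Q$ needs $n\ge\min(n_0/b^{1/3},k/m)/(5\Lambda)$. Every detector for $\mathcal P$ needs $\tilde\Omega(n_0+\sqrt k/\delta^2)$ samples.

Note that $k\ge m^2/\delta^4$ is equivalent both to $n_0\le k/m$ and to $n_0\ge\sqrt k/\delta^2$. Finally, $n_{\rm c}$ is optimal among efficient detectors.

*Theorem 5:* Fix $\delta\le1/300$, $\epsilon>0$, $\beta\in(0,1)$, and $\omega>\max(2,\beta+3/2)$. Let $b=\lceil m^\beta\rceil$ and $k=\lceil m^\omega\rceil$. Assume the planted clique conjecture if $\beta<1/2$, and its partite version if $\beta\ge1/2$. Then no polynomial-time algorithm is a detector for $\mathcal Q$ with $n\le m^{-\epsilon}n_{\rm c}$ for all large $m$.

The condition on $\omega$ makes the associated graph dense. We do not prove hardness for smaller alphabets. There, as long as $\Lambda mn\le k$, Theorem 1 identifies the question with the corresponding one for sparse graphs.

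## V. Ancillary results

### A. Poisson sampling

If we draw $\mathrm{poi}(s)$ samples from $p$, the symbol counts are independent $\mathrm{poi}(sp(x))$ variables. A Poisson or binomial variable with mean $s$ exceeds $2s+L$ with probability at most $e^{-L}$, so $2s+L$ available samples suffice for this purpose. Assigning each edge of a block matrix at random to one of $d$ matrices *splits* it into $d$ independent copies, with rates divided by $d$.

For independent Poisson variables $Y_e$ with means at most $\mu$, and weights $|a_e|\le1$, Bernstein's inequality gives
$$\Pr\Big(\Big|\sum_ea_e(Y_e-\mathbb EY_e)\Big|>\sqrt{2\mu\|a\|_2^2\,y}+y\Big)\le2e^{-y}.\tag{3}$$
If all rates are at most $\mu$, then $\theta\le2\mu$, and therefore
$$t\theta^2/\mu\ge L^2\quad\Longrightarrow\quad\sqrt{2\mu tL}+L\le2\theta t/\sqrt L\le\theta t/100.\tag{4}$$

We also use the following Poisson approximation, as in [16].

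*Lemma 6 ([17]):* Suppose each item $x$ independently joins class $l$ with probability $\pi_{x,l}$, or joins no class. The class sizes are within total variation $C\sum_l\big(\sum_x\pi_{x,l}^2\big/\sum_x\pi_{x,l}\big)$ of independent Poisson variables with the same means.

### B. Flattening

Let $p_{\rm avg}=\frac1m\sum_ip_i$. Since the typical distribution is in the majority, $p\le2p_{\rm avg}$. We can therefore flatten $p$ without knowing any typical index.

*Lemma 7:* Let $N\le k$. Using $2N/m+L$ samples per distribution, we can construct a randomized map to an alphabet of size at most $2k$ that preserves all $\ell_1$ distances. Except with negligible probability, the mapped distributions satisfy $p_{\rm avg}(x)\le8L/N$ and $p(x)\le16L/N$ for all $x$.

*Proof:* Draw $N$ samples from $p_{\rm avg}$ by choosing a uniform index each time. As in [4], if $x$ appears $y$ times, map each later occurrence of $x$ uniformly to one of $y+1$ new symbols. This preserves distances and creates $k+N$ symbols. If $Np_{\rm avg}(x)\le8L$, the bound is immediate. Otherwise the Chernoff bound gives $y\ge Np_{\rm avg}(x)/2$ except with probability $e^{-L}$, and the new symbols have probability at most $2/N$. A union bound completes the proof. ∎

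### C. From approximate to exact recovery

To *cut* a vector, sort its coordinates, divide them at the largest gap, and return the indices on the smaller side. For $|U|=t$, let $v_U=\mathbf 1_U-\frac tm\mathbf 1$.

*Lemma 8:* Let $A,A'$ be independent copies of a block matrix with rates at most $\mu$ and contrast $\theta>0$, and let $t\theta^2/\mu\ge L^2$. Consider a list of $t$-subsets of $[m]$, formed without using $A'$, one of which has at least $0.9t$ elements in $S$. Let $U$ maximize $v_U^\top Av_U$ over the list. Then cutting $A'v_U$ returns $S$, except with negligible probability.

*Proof:* Let $c_U=\langle u,v_U\rangle=|U\cap S|-tb/m$. Since $v_U\perp\mathbf 1$, (1) gives
$$Rv_U=\theta c_Uu,\qquad v_U^\top Rv_U=\theta c_U^2.$$
Also $\|v_U\|_2^2\le t$ and $\|v_U\|_\infty\le1$. Apply (3) with $y=tL$ and take a union bound over the at most $m^t$ sets. By (4), all scores are within $\theta t^2/100$ of their means.

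Some listed set has $c_U\ge0.4t$. Hence the maximizer has $c_U^2\ge0.14t^2$, so $|c_U|\ge t/3$. The coordinates of $Rv_U$ thus take one value on $S$ and another off $S$, at least $\theta t/3$ apart. By (3) with $y=L$, and (4), all coordinates of $A'v_U$ are within $\theta t/100$ of these values. ∎

## VI. From samples to graphs

> **Algorithm** COLLISION GRAPH
>
> Let $N=L^3mn$ and $s=L^{3/2}n$
>
> **Input**: $\Lambda n$ samples from each distribution
>
> **Output**: an $m\times m$ matrix $A$
>
> 1) Flatten using Lemma 7 with parameter $N$.
> 2) Draw $\mathrm{poi}(s)$ fresh samples from each flattened distribution.
> 3) For each symbol seen exactly twice in total, put the indices of its two sources in random order $(i,j)$ and add $1$ to $A_{ij}$.

### A. Outline

After flattening, each symbol is unlikely to produce an edge, so the edge counts are nearly independent Poisson variables. Their rates are inner products, and their contrast is a squared distance between $p$ and $q$. We do not know the rates, so we run the solver on a grid of guesses and apply Lemma 8 to its answers.

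### B. Proof of Theorem 1(a)

*Lemma 9:* Let $\Lambda mn\le k$, let the collection be in $\mathcal Q$, and condition on successful flattening. The output is within negligible distance of a block matrix with hidden set $S$, contrast $\theta^*\ge L^3\theta_n/8$, and largest rate $\mu^*\le k^2$ satisfying
$$\frac{\mu^*}{\theta^*}\le\frac{130}{L^2}\cdot\frac{\mu_n}{\theta_n}.$$

*Proof:* The total count of $x$ is Poisson with mean $\lambda_x=smp_{\rm avg}(x)\le8/\sqrt L$. Independently of other symbols, $x$ produces the edge $(i,j)$ with probability $\frac12e^{-\lambda_x}s^2p_i(x)p_j(x)$. It produces some edge with probability at most $\lambda_x^2/2\le32/L$.

Divide the edges into three classes by their number of endpoints in $S$. By Lemma 6, the class sizes are within $C/L$ of independent Poisson variables. Given the class sizes, the edges are independent and uniform within their classes. Hence $A$ is within $C/L$ of the block matrix with
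$$r_0=\|f\|_2^2,\qquad r_1=\langle f,g\rangle,\qquad r_2=\|g\|_2^2,$$
where $f(x)=sp(x)e^{-\lambda_x/2}/\sqrt2$ and $g(x)=sq(x)e^{-\lambda_x/2}/\sqrt2$. These rates are at most $s^2\le k^2$. By the Cauchy–Schwarz inequality,
$$\theta^*=\|f-g\|_2^2\ge\frac{s^2}4\|p-q\|_2^2\ge\frac{s^2\delta^2}{8k}=\frac{L^3\theta_n}8.$$
Finally, $r_0\le\frac{s^2}2\max_xp(x)\le8Ls^2/N$, and $\mu^*\le2r_0+2\theta^*$ by the triangle inequality. Thus $\mu^*/\theta^*\le130Lk/(N\delta^2)$, which is the stated bound. ∎

Split the matrix into $L+2$ copies. Each has contrast $\theta$ and largest rate $\mu$ with
$$\theta\ge L\theta_n,\qquad\theta/\mu\ge L\theta_n/\mu_n.$$
In particular, $b\theta^2/\mu\ge L^2$ by (2).

Enumerate all triples of multiples of $1/(100m^2)$ in $[0,k^2]$. Retain a triple if its contrast $\hat\theta$ is at least $\theta_n$ and its rates, scaled by $\theta_n/\hat\theta$, are at most $\mu_n$. For each retained triple and each of the first $L$ copies, keep each edge with probability $\theta_n/\hat\theta$ and run the solver with the scaled rates. List all answers of size $b$.

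Consider the triple obtained by rounding the true rates down. Since $\theta_n\le\mu_n$, we have $\theta_n\ge\theta_n^2/\mu_n\ge1/b$. Rounding changes the contrast by at most $1/(50m^2)$, so $\hat\theta\ge\theta/2$ and this triple is retained. Rounding changes the law of a copy by at most $1/100$, so each of the $L$ independent runs returns $S$ with probability at least $0.65$.

Hence the list contains $S$ except with negligible probability. Lemma 8, with $t=b$ and the last two copies, then recovers $S$. ∎

## VII. From graphs to samples

In this section $\mu=\mu_{\Lambda n}$ and $\theta=\theta_{\Lambda n}$. The weights $W_{t,d}$ are defined in (8).

> **Algorithm** SIMULATE
>
> Let $h=8Lmn$, $\alpha=8h/k$, $\tau=10\delta$, $\gamma=\theta/\mu$, $\bar u=b/m-\rho$, and $Z=1+\gamma\bar u^2$
>
> **Input**: a matrix $A$ and $\rho\in[-2,2]$
>
> **Output**: $m$ sequences of length $n$
>
> 1) List the edges of $A$, with multiplicity, in random order.
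> 2) For $1\le t\le L$ and $0\le d\le t/2$, create $\mathrm{poi}(Z^dW_{t,d})$ words in $[m]^t$. Each consists of the endpoints of the next $d$ unused edges and $t-2d$ uniform indices, in random order.
> 3) Give the words distinct random labels from $[k]$. For each occurrence of $i$ in a word, add its label to sequence $i$.
> 4) Shuffle each sequence and keep its first $n$ entries.
>
> If edges, labels, or entries run out, the output is arbitrary.

### A. Outline

The *word* of a symbol lists, in random order, the sources of its occurrences. Up to relabeling and reordering, the words determine the sample. An edge supplies a word of length two. A real sample also contains longer words, whose law depends on the unknown $S$. We reproduce that law exactly by gluing edges together in suitable proportions.

As in the lower bounds for closeness testing [16, 18, 19], light symbols carry the distance between $p$ and $q$, and heavy symbols conceal them. Unlike those constructions, ours also makes $p$ and $q$ differ slightly on the heavy symbols. This is what makes the gluing proportions nonnegative.

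### B. Proof of Theorem 1(b)

*Lemma 10:* Let $\Lambda mn\le k$, $|\rho|\le2$, $|S|=b$, and $u=\mathbf 1_S-\rho\mathbf 1$. Let $A$ have independent entries $\mathrm{poi}(\mu+\theta u_iu_j)$. Then the output of SIMULATE is within negligible distance of $n$ samples from a random collection in $\mathcal Q$ whose outlier set is $S$.

*Proof:* The parameters satisfy
$$\alpha\le1,\qquad|\tau u_i|\le0.1,\qquad Z\le2,\qquad\frac{\alpha\tau^2}\gamma=\frac{6400}{L^3}\le\frac1{2L^2}.\tag{5}$$

**The random collection.** There are four symbol types $(a,z)$: the heavy types $(1,\pm\sqrt\alpha\,\tau)$ and the light types $(\alpha,\pm\tau)$. Independently for each type, create $\mathrm{poi}\big(he^{az\bar u}/(2a)\big)$ symbols. A symbol of type $(a,z)$ has weight $a(1+zu_i)/m$ in sequence $i$, and $p_i$ is obtained by normalizing these weights. Thus $p_i$ equals one distribution $p$ off $S$ and another distribution $q$ on $S$.

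Except with negligible probability, all four counts are within $10\%$ of their means. We check that on this event the collection belongs to $\mathcal Q$. There are fewer than $k$ symbols, and we give them distinct random labels in $[k]$. In every sequence, each type has total weight between $0.73\,h/(2m)$ and $1.34\,h/(2m)$. Hence each type has probability at least $1/7$ under $p$. On type $(a,z)$,
$$\frac{q(x)}{p(x)}=\nu\Big(1+\frac z{1-z\rho}\Big),$$
where $\nu\ge0.9/1.1$ is the ratio of the normalizing constants. The values on the two light types differ by at least $2\nu\tau\ge1.6\tau$. One of them is therefore at least $0.8\tau$ from $1$, and $\|p-q\|_1\ge0.8\tau/7\ge\delta$.

Let each symbol appear in each sequence an independent Poisson number of times, with mean equal to its weight. This is Poisson sampling from $p_i$. On the event above its mean length is at least $2Ln$, so all lengths are at least $n$ except with negligible probability. It remains to show that the algorithm reproduces the words of this experiment. From here on we do not condition on the four counts.

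**The law of the words.** A symbol of type $(a,z)$ has word $w=(i_1,\ldots,i_t)$ with probability
$$e^{-a(1+z\bar u)}\frac{a^t}{t!\,m^t}\prod_{l=1}^t(1+zu_{i_l}).$$
Since the numbers of symbols are Poisson, the multiplicities of distinct words are independent Poisson variables. Let $E_j(w)$ be the elementary symmetric polynomial of degree $j$ in $u_{i_1},\ldots,u_{i_t}$. When we sum over types, the factors $e^{az\bar u}$ cancel and the odd powers of $z$ vanish. For $t\ge1$, the mean multiplicity of $w$ is therefore
$$\frac h{t!\,m^t}\sum_{0\le j\le t/2}c_{t,j}(\alpha\tau^2)^jE_{2j}(w),\qquad c_{t,j}=e^{-1}+e^{-\alpha}\alpha^{t-1-j}.\tag{6}$$
Here $t-1-j\ge0$, so $e^{-1}\le c_{t,j}\le1+e^{-1}$. Any two of these coefficients are thus within a factor $4$. The expected number of words longer than $L$ is at most $ke^{3-L}$, which is negligible.

**Gluing.** Given their number, the listed edges are independent with law $(1+\gamma u_iu_j)/(Zm^2)$. For now, extend the list to an infinite independent sequence. Before it is shuffled, a word made from $d$ edges has law
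$$Z^{-d}m^{-t}\prod_{l=1}^d(1+\gamma u_{i_{2l-1}}u_{i_{2l}}).$$
The product has $\binom dj$ terms of degree $2j$, and shuffling replaces each monomial by $E_{2j}(w)/\binom t{2j}$. Provided all $W_{t,d}\ge0$, Step 2 therefore produces independent Poisson multiplicities with means
$$\frac1{m^t}\sum_{0\le j\le t/2}\frac{\gamma^jE_{2j}(w)}{\binom t{2j}}\sum_d\binom djW_{t,d}.\tag{7}$$
Define
$$F_{t,j}=\frac h{t!}\binom t{2j}\Big(\frac{\alpha\tau^2}\gamma\Big)^jc_{t,j},\qquad W_{t,d}=\sum_{d\le j\le t/2}(-1)^{j-d}\binom jdF_{t,j}.\tag{8}$$
These numbers do not depend on $S$. Binomial inversion gives $\sum_d\binom djW_{t,d}=F_{t,j}$, so (7) equals (6).

To see that $W_{t,d}\ge0$, compare consecutive terms of its alternating sum. By (5), for $t\le L$ the ratio of their absolute values is
$$\frac{j+1}{j+1-d}\cdot\frac{(t-2j)(t-2j-1)}{(2j+1)(2j+2)}\cdot\frac{\alpha\tau^2}\gamma\cdot\frac{c_{t,j+1}}{c_{t,j}}\le\frac{t^2}2\cdot\frac1{2L^2}\cdot4\le1.$$
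The first term is positive, so the sum is nonnegative.

**The supply of edges.** The expected number of edges used is at most
$$\sum_tt2^t\sum_dW_{t,d}=\sum_tt2^tF_{t,0}\le Ch.$$
The number available is Poisson with mean $Zm^2\mu\ge L^3h/8$. By the Markov and Chebyshev inequalities, the edges run out with negligible probability. ∎

Now take an instance of $\mathcal B(\Lambda n)$ and compute $\rho$ from (1).

Suppose $|\rho|\le2$. Add an independent $\mathrm{poi}(\mu-r_0+\theta\rho^2)$ variable to each entry, so that the rates become $\mu+\theta u_iu_j$. By Lemma 10, SIMULATE followed by the detector returns $S$ with probability at least $0.65$. The last step of that proof leaves enough edges for three independent runs, and their majority is correct with probability at least $2/3$.

Suppose $|\rho|>2$. By (1), the expected row sums on and off $S$ differ by $\theta m\,|b/m-\rho|\ge\theta m$. Also $m\theta^2/\mu\ge L^2$ by (2). By (3) and (4) with $t=m$, cutting the vector of row sums returns $S$ except with negligible probability. ∎

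## VIII. Sublinear outlier detectors

### A. Proof of Theorem 2

Let $n=\lceil n_0+\sqrt k/\delta^2\rceil$ and $N=\min(k,mn)$, so that $n\sqrt N\ge k/\delta^2$. Flatten with parameter $N$. Then draw $\mathrm{poi}(s)$ samples from each distribution, where $s=Ln$, and let $Y_i(x)$ be the counts. For each pair of indices compute
$$T_{ij}=\frac1{s^2}\sum_x\big[(Y_i(x)-Y_j(x))^2-Y_i(x)-Y_j(x)\big].$$
With $\Delta=p_i-p_j$, this statistic has mean $D=\|\Delta\|_2^2$ and variance [1, 19]
$$\sum_x\Big[\frac{2(p_i(x)+p_j(x))^2}{s^2}+\frac{4(p_i(x)+p_j(x))\Delta(x)^2}s\Big].$$
Suppose at least one of $i,j$ is typical. Then $p_i+p_j\le2p+|\Delta|$. Writing $P=\max_xp(x)$,
$$\mathrm{Var}(T_{ij})\le C\Big(\frac{P+D}{s^2}+\frac{PD+D^{3/2}}s\Big).$$
Either $D=0$ or $D\ge D_0\stackrel{\text{def}}{=}\delta^2/(2k)$. By Lemma 7, $y\stackrel{\text{def}}{=}\sqrt P/(sD_0)\le8/\sqrt L$. Since $D_0\le P\le1$, the variance is at most $C(y+y^2)\max(D,D_0)^2$. By Chebyshev's inequality, comparing $T_{ij}$ with $D_0/2$ decides whether $p_i=p_j$ with error at most $1/3$.

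Repeat with fresh samples $L$ times and take majorities. Except with negligible probability, every pair containing a typical index is decided correctly. Output the indices declared different from more than $m/2$ others. Each outlier is declared different from all $m-|S|>m/2$ typical indices, while a typical index is declared different from only $|S|<m/2$. The detector uses $\mathcal O(L^2n)$ samples per distribution. ∎

### B. Proof of Corollary 3

It suffices to give solvers for $\mathcal B(n)$ with $n$ of the stated orders. If $\Lambda mn\le k$, Theorem 1(a) converts them into detectors. Otherwise $\Lambda n>k/m\ge n_0\ge\sqrt k/\delta^2$, and Theorem 2 already gives the bound. In both solvers we split the input into two copies $A,A'$, with contrast $\theta=\theta_n/2$ and rates at most $\mu=\mu_n/2$.

**Exhaustive search:** Let $n=\lceil Ln_0/t^{1/3}\rceil$. Then $t\theta^2/\mu\ge L^2$, and we apply Lemma 8 to the list of all $t$-subsets.

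**Polynomial time:** If $b\le\sqrt m$, use $t=1$. Otherwise let $n=\lceil Ln_{\rm c}\rceil$, so that $\theta^2/\mu\ge L^2m/b^2$. Apply the matrix Bernstein inequality [20], viewing each Poisson entry as a limit of Bernoulli sums. Except with probability $2me^{-L}$,
$$\|A-R\|_{\rm op}\le\sqrt{2m\mu L}+L\le2\theta b/\sqrt L.$$
Let $\Pi$ be the projection orthogonal to $\mathbf 1$. Then $\Pi R\Pi=\theta v_Sv_S^\top$ and $\|v_S\|_2^2=b(1-b/m)\ge b/2$. Let $x$ be a top singular vector of $\Pi A\Pi$, scaled to length $\|v_S\|_2$. By Wedin's perturbation theorem [21], one choice of sign gives $\|x-v_S\|_2^2\le Cb/L$.

For that sign, let $U$ index the $b$ largest coordinates of $x$. Pair the elements $i\in U\setminus S$ with the elements $j\in S\setminus U$. Each pair has $x_i\ge x_j$ but $v_S(j)-v_S(i)=1$, so it contributes at least $1/2$ to the squared error. Hence $|U\cap S|\ge0.9b$. Apply Lemma 8 with $t=b$ to the two sets given by the two signs. ∎

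## IX. Lower bounds

### A. Proof of Corollary 4

Suppose a detector for $\mathcal Q$ uses fewer samples than stated. Then $\Lambda mn\le k$, and $\mu=\mu_{\Lambda n}$, $\theta=\theta_{\Lambda n}$ satisfy $b\theta^2/\mu\le1/125$.

Consider the matrices of Lemma 10 with $\rho=0$, for two sets that differ by one exchange. Their rates are at least $\mu$ and differ, by $\theta$, in fewer than $4b$ entries. Their KL divergence is thus at most $4b\theta^2/\mu$, and by Pinsker's inequality their total variation distance is below $0.13$. But SIMULATE followed by the detector identifies each set with probability at least $0.65$, which requires distance at least $0.3$. This is a contradiction.

For $\mathcal P$, the case of one outlier gives $\tilde\Omega(\min(n_0,k/m))$, and [1, Corollary 5] gives $\Omega(\sqrt k/\delta^2)$. The latter dominates $n_0$ whenever $k/m<n_0$. ∎

### B. Proof of Theorem 5

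Suppose such a detector exists. Extra samples can be discarded, so we may take $\epsilon$ small and $n=\lfloor m^{-\epsilon}n_{\rm c}\rfloor$. For large $m$, the condition on $\omega$ then gives $n\ge m$ and $\Lambda mn\le k$. With $\mu=\mu_{\Lambda n}$ and $\theta=\theta_{\Lambda n}$,
$$\mu\ge\Lambda,\qquad\theta^2/\mu\le\Lambda^3m^{-3\epsilon}\min(1,m/b^2).\tag{9}$$
We transform a planted clique instance into an input for Lemma 10, using rejection kernels and rotations in the manner of [9, 11, 12]. The starting instance is as follows.

- If $\beta<1/2$, it has a clique of size $\kappa=b$ in a single part of $\ell=\lfloor m/4\rfloor$ vertices.
- If $\beta\ge1/2$, it is partite, with $\kappa=\lfloor m^{1/2-\epsilon}\rfloor$ parts of $\ell=\lfloor m/(4\kappa)\rfloor$ vertices.

In both cases the parameters lie in the conjectured hard range.

**Adding a diagonal:** Enlarge the parts to nearly equal sizes $m_j\ge4\ell$ that sum to $m$, choosing all new edges by fair coins. For a part with $\kappa'$ clique vertices, where $\kappa'$ is $\kappa$ or $1$, draw $Y=\kappa'+\mathrm{Bin}(m_j-\kappa',1/2)$. With probability $1-o(1)$, $Y\ge\ell$ in every part. Put loops on the $\ell$ old vertices and on $Y-\ell$ new ones, and shuffle the part.

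Let $K\subset[m]$ be the clique. The other vertices of a part are exchangeable. Hence, up to $o(1)$ in total variation, the adjacency matrix is $1$ on $K\times K$ and has independent fair bits elsewhere on and above the diagonal.

**Bits to Gaussians:** Let $\varphi$ be the standard normal density. Replace a $1$ by a draw from $\mathcal N(\xi,1)$, and a $0$ by a draw from the density proportional to $(2\varphi(y)-\varphi(y-\xi))_+$. The discarded negative part lies in $y>(\ln2)/\xi$ and has mass at most $e^{-c/\xi^2}$. Up to this error, a fair bit becomes $\mathcal N(0,1)$.

Use $\xi=1/L$ on the diagonal and $\xi=\sqrt2/L$ above it. For an entry $X$ above the diagonal, draw a fresh standard normal $X'$ and put $(X\pm X')/\sqrt2$ in the two symmetric positions. Up to total error $o(1)$, this gives a matrix $G$ with mean $\mathbf 1_K\mathbf 1_K^\top/L$ and independent standard normal noise.

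**Enlarging the hidden set:** If $\beta<1/2$, set $S=K$, $\rho=0$, $H=1$, and skip this step. Otherwise let $\rho=b/m$ and choose nearly equal integers $b_j$ that sum to $b$. Then $|b_j-\rho m_j|\le2$.

Identify part $j$ with $\mathbb Z_{m_j}$ and choose a random subset $T_j$ of size $b_j$. By Hoeffding's inequality for sampling without replacement, with probability $1-o(1)$ all Fourier coefficients of all $\mathbf 1_{T_j}$ at nonzero frequencies have modulus at most $\sqrt{b_jL}$. If the coefficient at frequency $1$ vanishes, move one element of $T_j$. This makes it nonzero and changes each coefficient by at most $2$. The cyclic shifts of $T_j$ are now distinct.

Let $M$ be block diagonal, with column $z$ of block $j$ equal to $\mathbf 1_{T_j+z}-\rho\mathbf 1$. The blocks are circulant, so the Fourier bounds give
$$\|M\|_{\rm op}^2\le H\stackrel{\text{def}}{=}8Lb/\kappa.$$
If $z_j$ is the clique vertex in part $j$, then $M\mathbf 1_K=\mathbf 1_S-\rho\mathbf 1$, where $S=\bigcup_j(T_j+z_j)$. The set $S$ has size $b$ and determines $K$. The noise in $MGM^\top/H$ has a known covariance that is at most the identity. Add independent Gaussian noise to make it the identity.

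In both cases we now have independent entries $\mathcal N(u_iu_j/(LH),1)$, where $u=\mathbf 1_S-\rho\mathbf 1$.

**Gaussians to Poissons:** Let $J=\lceil4\mu\rceil$. Append $J-1$ fresh standard normals to each entry and apply an orthogonal matrix whose first column has all entries $1/\sqrt J$. This gives $J$ independent variables $X\sim\mathcal N\big(u_iu_j/(LH\sqrt J),1\big)$. Replace each by a Bernoulli variable with parameter $\frac12+\lambda X$, clipped to $[0,1]$, where
$$\lambda=\frac{\theta LH\sqrt J}{2\mu}.$$
By (9), $\lambda^2\le2L^2H^2\theta^2/\mu=\tilde{\mathcal O}(m^{-\epsilon})$ in both cases. Clipping therefore changes each success probability by a superpolynomially small amount. Apart from this error, the success probability is $\frac12+\theta u_iu_j/(2\mu)$.

Sum the first $\mathrm{poi}(2\mu)$ of these bits. More than $J$ are requested with probability at most $e^{-c\mu}$. Up to total error $o(1)$, the sums are independent $\mathrm{poi}(\mu+\theta u_iu_j)$ variables.

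By Lemma 10, SIMULATE followed by the detector now returns $S$, and hence the planted clique, with probability at least $0.65-o(1)$. Every step takes polynomial time, contradicting the conjecture. ∎
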